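# Recovering Diffusion Networks from Cascades: Affine Hazards & a Short Proof of the Sample Complexity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A contagion spreading over a hidden network leaves a record of infection times, called a cascade. Daneshmand, Gomez-Rodriguez, Song and Schölkopf showed that, under an incoherence condition, $\ell_1$-regularized maximum likelihood recovers a network with $N$ nodes and in-degree at most $d$ from $O(d^3\log N)$ cascades. How much of their analysis does this conclusion require? Is the cubic dependence on $d$ needed?

We give a short, self-contained proof of their theorem. The concavity assumptions of the model force every hazard to be affine in its rate, so the gradient of the likelihood has an exact one-line expansion. Recovery then follows from convexity and Hoeffding's inequality. The proof does not use their Lipschitz condition, and it shows that $O(d^2\log N)$ cascades suffice.

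## 1. Introduction

When news, a product or a disease spreads, one can often record when each individual was reached, but not by whom. Network inference is the task of reconstructing the edges from these times. For the continuous-time model of Gomez-Rodriguez et al. (2011), the basic guarantee is Theorem 2 of Daneshmand et al. (2014), henceforth DGSS. It concerns a node with $d$ parents in a super-neighborhood of size $p$. The parents are recovered from $O(d^3\log p)$ cascades if the population Hessian is incoherent, and from $O(d^2\log p)$ cascades if the sample Hessian is.

The proof in DGSS rests on seven lemmas. Most of the work goes into three tasks: bounding the Hessian over a ball to localize the estimator, estimating a Taylor remainder term by term, and carrying incoherence from the population Hessian to the sample Hessian through a matrix inverse.

**Overview of results.** We prove both parts of the theorem by one argument that needs none of these estimates. Since the hazards are necessarily affine (Lemma 1), the gradient remainder is explicit and is controlled by a single scalar. One first-order inequality bounds this scalar and localizes the estimator at the same time. The sampling error of the Hessian is simply added to the remainder, so we only invert the matrix for which incoherence is assumed. This last step also replaces $d^3$ by $d^2$.

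The printed theorem needs one correction. It bounds the regularization parameter only from below, although its proof also uses upper bounds, and without an upper bound it is false. Our statement covers every value of the parameter that the proof in DGSS covers. Appendix D verifies both claims.

**Related work.** The closest work is DGSS and its journal version (Gomez-Rodriguez et al., 2016). They use the primal-dual witness method of Wainwright (2009) and Ravikumar et al. (2010). We keep its plan of optimizing over the true support and then checking the other coordinates. Lee et al. (2015) and Li et al. (2015) develop the method for general M-estimators. The latter treat a linear-minus-logarithmic loss like ours, using third-derivative bounds and incoherence of the sample Hessian.

Our localization step is an elementary instance of the self-concordance arguments that Bach (2010) applied to logistic regression. Treating the entrywise difference between sample and population matrices as one more error term is a device from the Lasso literature (van de Geer & Bühlmann, 2009). Hazards linear in the rates define the additive risk model of Gomez-Rodriguez et al. (2013). We have not seen it noted that the usual concavity assumptions force this form.

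For discrete-time cascades, Pouget-Abadie & Horel (2015) analyze a thresholded estimator under a restricted eigenvalue condition. Park & Honorio (2016) prove lower bounds of order $d\log p$ in both discrete and continuous time.

## 2. Continuous-Time Diffusion Model

We first recall the model and then show that its likelihood has a rigid form.

### 2.1. Cascade generative process

Each ordered pair $(j,i)$ of distinct nodes has a rate $\alpha_{ji}\ge0$, where rate zero means that there is no edge. A random source is infected at time $0$. An infected node transmits along its outgoing edges after independent delays, and a node is infected by the first transmission to reach it. A cascade $\mathbf t=(t_1,\dots,t_N)$ lists the infection times in a window $[0,T]$, with $t_j=\infty$ for nodes not reached.

The delay on an edge of rate $a$ has hazard $H(\tau;a)$ and log-survival function

$$y(\tau;a)=-\int_0^\tau H(\sigma;a)\,d\sigma\le0 .$$

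These functions may differ between edges. We work under the standing assumption of DGSS (their Section 4): **survival functions are log-concave, and hazards are concave, in the rate.** They use it to obtain both the convexity of the problem and the Hessian decomposition on which their conditions and proofs rest.

**Lemma 1.** *The function $y(\tau;\cdot)$ is affine for every $\tau$, and $H(\tau;\cdot)$ is affine for almost every $\tau$.*

*Proof.* By assumption, $y(\tau;\cdot)$ is concave. It is also convex, being minus an integral of concave functions. Hence $y(\tau;a)=(1-a)\,y(\tau;0)+a\,y(\tau;1)$. Differentiating in $\tau$ shows that, for almost every $\tau$, the same identity holds for $H$ at all integers $a\ge0$. By concavity it then holds for all $a\ge0$. ∎

The exceptional delays are observed with probability zero, and we ignore them.

### 2.2. Likelihood of a cascade

Fix a node $i$. Write $\alpha=(\alpha_{ji})_j$ for its incoming rates and $\alpha^*$ for their true values. The density of a cascade depends on $\alpha$ through the factor $e^{g(\mathbf t;\alpha)}$ (Gomez-Rodriguez et al., 2011), where

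$$
g(\mathbf t;\alpha)=\log h(\mathbf t;\alpha)+\sum_{j:\,t_j<\min(t_i,T)}y\big(\min(t_i,T)-t_j;\alpha_j\big) \tag{1}
$$

and $h(\mathbf t;\alpha)=\sum_{j:\,t_j<t_i}H(t_i-t_j;\alpha_j)$. If $i$ is the source or is not infected, the logarithmic term is absent, and we set $h\equiv1$.

The *hazard vector* is $X(\mathbf t;\alpha)=\nabla h(\mathbf t;\alpha)/h(\mathbf t;\alpha)$, and we abbreviate $x=X(\mathbf t;\alpha^*)$. By Lemma 1, the sum in (1) is affine in $\alpha$, and $h(\mathbf t;\alpha^*+u)=h(\mathbf t;\alpha^*)(1+\langle x,u\rangle)$. Therefore

$$
g(\mathbf t;\alpha^*+u)=g(\mathbf t;\alpha^*)+\langle\nabla g(\mathbf t;\alpha^*),u\rangle-\varphi(\langle x,u\rangle), \tag{2}
$$

where $\varphi(s)=s-\log(1+s)$ is strictly convex on $(-1,\infty)$ and $\varphi(-1)=+\infty$.

## 3. Network Inference Problem

Given independent cascades $\mathbf t^1,\dots,\mathbf t^n$ and a parameter $\lambda=\lambda_n>0$, put $\ell^n(\alpha)=-\frac1n\sum_c g(\mathbf t^c;\alpha)$. The estimator solves

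$$
\underset{\alpha\ge0}{\text{minimize}}\quad F(\alpha)=\ell^n(\alpha)+\lambda\sum_j\alpha_j , \tag{3}
$$

and its support is the estimated set of parents. The true set is $S=\{j:\alpha_j^*>0\}$, with $d=|S|$ and $\alpha^*_{\min}=\min_{j\in S}\alpha_j^*$.

The *super-neighborhood* of $i$ consists of its ancestors and all nodes reachable from them. Let $p$ be its size. The rates from other nodes occur only in survival terms, so their estimates are zero and we discard them. Thus $\alpha$ has at most $p$ coordinates. For the same reason the case $d=0$ is trivial, and we assume $d\ge1$.

Let $x_c=X(\mathbf t^c;\alpha^*)$, $w=\nabla\ell^n(\alpha^*)$ and $s_c=\langle x_c,u\rangle$. Averaging (2) gives

$$
F(\alpha^*+u)=F(\alpha^*)+\langle\lambda\mathbf 1+w,u\rangle+\frac1n\sum_c\varphi(s_c). \tag{4}
$$

This expression is convex and smooth on the open set where all $s_c>-1$, which contains every feasible point with $F<\infty$. The sample and population Hessians at $\alpha^*$ are

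$$Q^n=\frac1n\sum_c x_cx_c^\top,\qquad Q^*=\mathbb E[xx^\top].$$

Since $\varphi'(s)=\frac{s}{1+s}=s-\frac{s^2}{1+s}$, we have the exact expansion

$$
\nabla F(\alpha^*+u)=\lambda\mathbf 1+w+\frac1n\sum_c\frac{s_c}{1+s_c}\,x_c
=\lambda\mathbf 1+w+Q^nu-\frac1n\sum_c\frac{s_c^2}{1+s_c}\,x_c . \tag{5}
$$

## 4. Recovery Conditions

*Which assumptions does recovery actually use?* We list the four conditions of DGSS. The first two concern a matrix $Q$, which will be either $Q^*$ or $Q^n$.

**Condition 1 (Dependency).** The eigenvalues of $Q_{SS}$ lie in $[C_{\min},C_{\max}]$, where $C_{\min}>0$.

**Condition 2 (Incoherence).** For some $\varepsilon\in(0,1]$, every row of $Q_{S^cS}Q_{SS}^{-1}$ has $\ell_1$-norm at most $1-\varepsilon$.

**Condition 3 (Lipschitz continuity).** For every feasible cascade, $X(\mathbf t;\cdot)$ is $k_1$-Lipschitz in the Euclidean norm on $\{\alpha:\alpha_S\ge\alpha^*_{\min}/2\}$. The entries of the diagonal matrix $D=-\nabla^2g-XX^\top$ are $k_2$-Lipschitz.

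**Condition 4 (Boundedness).** For every feasible cascade, $\|\nabla g(\mathbf t;\alpha^*)\|_\infty\le k_3$ and $\|x\|_\infty\le k_4$.

**Remarks for conditions 1 and 3.** Our proof uses neither $C_{\max}$ nor Condition 3. They appear only for the comparison in Appendix D. By Lemma 1, the matrix $D$ is identically zero.

## 5. Sample Complexity

*When is the support of the estimator exactly $S$?* The answer involves the thresholds

$$
\lambda_-=8k_3\,\frac{2-\varepsilon}{\varepsilon}\sqrt{\frac{\log p}{n}},\qquad
\lambda_+=\min\left\{\frac{\varepsilon C_{\min}}{20k_4d},\ \frac{C_{\min}\alpha^*_{\min}}{3\sqrt d}\right\}
$$

and the constants

$$
L=\frac{1}{\varepsilon^2C_{\min}^2}\max\left\{\frac{320k_3k_4}{\varepsilon},\ 48k_4^2,\ \frac{48k_3}{\alpha^*_{\min}}\right\}^2,\qquad
K=\min\left\{\frac{\varepsilon^2}{128k_3^2},\ \frac1{8k_4^2}\right\}.
$$

**Theorem 2.** *Assume Condition 4 and let $n>Ld^2\log p$. Then $\lambda_-\le\lambda_+$. Fix any $\lambda\in[\lambda_-,\lambda_+]$. If $Q^*$ satisfies Conditions 1 and 2, then with probability at least $1-2\exp(-K\lambda^2n)$:*

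1. *problem (3) has exactly one solution;*
2. *the support of this solution is $S$, so it contains every true incoming edge and no false one.*

*Furthermore, with no assumption on $Q^*$, the probability that $Q^n$ satisfies Conditions 1 and 2 while one of these conclusions fails is at most $2\exp(-K\lambda^2n)$.*

**Remarks.** The threshold $\lambda_-$ is that of DGSS, and their $d^3\log p$ bound follows since $d^2\le d^3$. As in their analysis, $L$ and $K$ are independent of $(n,p,d)$ in the sense that they depend only on $\alpha^*_{\min}$ and the constants in the conditions. Those quantities may themselves vary along a family of networks.

To recover the whole network, suppose the constants are uniform over the nodes and take $\lambda=\sqrt{2\log N/(Kn)}\ge\lambda_-$. Once $n$ is a large enough multiple of $d_{\max}^2\log N$, where $d_{\max}$ is the largest in-degree, the theorem applies to every node. A union bound then gives failure probability at most $2/N$.

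### 5.1. Outline of Analysis

Let $Q=Q^*$ for the first part of the theorem and $Q=Q^n$ for the second. Put $\kappa=C_{\min}/d$ and $\mu=\mathbb E w$. We use three short lemmas, proved in Appendices A–C. The first records that the true rates maximize the expected log-likelihood.

**Lemma 3.** *We have $\mu\ge0$ and $\mu_S=0$.*

The second is Hoeffding's inequality with a union bound.

**Lemma 4.** *If $n>Ld^2\log p$, then $\lambda_-\le\lambda_+$. For each $\lambda\in[\lambda_-,\lambda_+]$, with probability at least $1-2\exp(-K\lambda^2n)$,*

$$
\|w-\mu\|_\infty\le\frac{\varepsilon\lambda}{4}
\qquad\text{and}\qquad
\max_{j,k}|Q^n_{jk}-Q_{jk}|\le\frac{\varepsilon\kappa}{16}. \tag{6}
$$

The rest of the argument is deterministic. Assume that (6) holds and that $Q$ satisfies Conditions 1 and 2.

Let $\hat\alpha$ minimize $F$ over the nonnegative vectors that vanish outside $S$. Such a minimizer exists. Indeed, $F$ is lower semicontinuous and finite at $\alpha^*$, and $F(\alpha)\ge\lambda\|\alpha\|_1-O(\log(2+\|\alpha\|_1))$ because $y\le0$ and $h$ is affine. Set

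$$
u=\hat\alpha-\alpha^*,\qquad m=\sqrt d\,\|u\|_2\ge\|u\|_1,\qquad V=\frac1n\sum_c\frac{s_c^2}{1+s_c}.
$$

Since $F(\hat\alpha)<\infty$, every denominator $1+s_c$ is positive.

**Lemma 5.** *The matrix $Q^n_{SS}$ is positive definite, $V\le\frac54\lambda m$, and $m\le2\lambda/\kappa$.*

We now prove the theorem.

**Every true edge is kept.** By Lemma 5 and $\lambda\le\lambda_+$,

$$\|u\|_2\le2\lambda\sqrt d/C_{\min}<\alpha^*_{\min}.$$

Hence $\hat\alpha_j>0$ for all $j\in S$, and so $\nabla_SF(\hat\alpha)=0$.

**Every false edge increases the objective.** By (5),

$$
\nabla F(\hat\alpha)=\lambda\mathbf 1+\mu+Qu+r,\qquad
r=(w-\mu)+(Q^n-Q)u-\frac1n\sum_c\frac{s_c^2}{1+s_c}\,x_c . \tag{7}
$$

Using (6), Lemma 5 and $k_4\lambda/\kappa\le\varepsilon/20$, we get

$$
\|r\|_\infty\le\frac{\varepsilon\lambda}4+\frac{\varepsilon\kappa}{16}\,m+k_4V
\le\frac{\varepsilon\lambda}4+\frac{\varepsilon\lambda}8+\frac{\varepsilon\lambda}8=\frac{\varepsilon\lambda}2 .
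$$

Since $\mu_S=0$ and $u_{S^c}=0$, the rows of (7) indexed by $S$ give $u_S=-Q_{SS}^{-1}(\lambda\mathbf 1+r_S)$. For $j\notin S$, incoherence and $\mu_j\ge0$ then yield

$$
\begin{aligned}
\partial_jF(\hat\alpha)&=\lambda+\mu_j-Q_{jS}Q_{SS}^{-1}(\lambda\mathbf 1+r_S)+r_j\\
&\ge\lambda-(1-\varepsilon)\Big(1+\frac\varepsilon2\Big)\lambda-\frac{\varepsilon\lambda}2
=\frac{\varepsilon^2\lambda}2>0 .
\end{aligned}
$$

**The solution is unique.** By convexity, every $\alpha\ge0$ satisfies

$$
F(\alpha)\ge F(\hat\alpha)+\langle\nabla F(\hat\alpha),\alpha-\hat\alpha\rangle\ge F(\hat\alpha)+\frac{\varepsilon^2\lambda}{2}\sum_{j\notin S}\alpha_j .
$$

So $\hat\alpha$ solves (3), and every solution vanishes outside $S$. Because $Q^n_{SS}$ is positive definite, two distinct vectors supported on $S$ differ in at least one of the values $s_c$. By (4), $F$ is therefore strictly convex on such vectors, and $\hat\alpha$ is the only solution. This proves both parts of Theorem 2. ∎

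## 6. Conclusions

The assumptions that make continuous-time network inference convex also make the loss of each cascade an affine function minus the logarithm of an affine function. With this form in hand, the recovery theorem of DGSS follows from one gradient identity, with fewer conditions and with $d^2\log p$ cascades in both of its parts. Our argument does not decide whether this estimator can reach the order $d\log p$ of the known lower bounds.

## A. Proof of Lemma 3

Let $u$ be small, with $\alpha^*+u\ge0$. The likelihood ratio $\exp\big(g(\mathbf t;\alpha^*+u)-g(\mathbf t;\alpha^*)\big)$ has mean at most $1$ under the true model. By Jensen's inequality, its logarithm has mean at most $0$. Since $x$ is bounded, (2) gives

$$\langle\mu,u\rangle\ge-\mathbb E\,\varphi(\langle x,u\rangle)=-O(\|u\|_1^2).$$

Taking $u=\delta e_j$ with $\delta\downarrow0$ shows that $\mu_j\ge0$. For $j\in S$ we may also take $u=-\delta e_j$, so $\mu_j=0$. ∎

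## B. Proof of Lemma 4

The bound on $n$ gives $\lambda_-\le16k_3/(\varepsilon d\sqrt L)$. This is at most $\lambda_+$ by the first and third entries in the definition of $L$.

Hoeffding's inequality (1963) states that an average of $n$ independent variables in $[-b,b]$ deviates from its mean by more than $\delta$ with probability at most $2\exp(-n\delta^2/(2b^2))$. With $b=k_3$, the first bound in (6) fails with probability at most

$$
2p\exp\Big(-\frac{n\varepsilon^2\lambda^2}{32k_3^2}\Big)\le2\exp\Big(-\frac{n\varepsilon^2\lambda^2}{64k_3^2}\Big),
$$

where we used $\lambda\ge\lambda_-$.

The second bound is trivial if $Q=Q^n$. If $Q=Q^*$, we take $b=k_4^2$, and it fails with probability at most

$$
2p^2\exp\Big(-\frac{n\varepsilon^2\kappa^2}{512k_4^4}\Big)
\le2\exp\Big(-\frac{n\varepsilon^2\kappa^2}{1024k_4^4}\Big)
\le2\exp\Big(-\frac{n\lambda^2}{4k_4^2}\Big).
$$

Here we used $n\varepsilon^2\kappa^2\ge48^2k_4^4\log p$ and then $\varepsilon\kappa\ge20k_4\lambda$.

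With $q=\exp(-K\lambda^2n)$, the total failure probability is at most $\min\{1,4q^2\}\le2q$. ∎

## C. Proof of Lemma 5

For any $v$ supported on $S$, Condition 1 and (6) give

$$
v^\top Q^nv\ge C_{\min}\|v\|_2^2-\frac{\kappa}{16}\|v\|_1^2\ge\frac{15}{16}C_{\min}\|v\|_2^2, \tag{8}
$$

so $Q^n_{SS}$ is positive definite.

The segment from $\hat\alpha$ to $\alpha^*$ is feasible for the restricted problem, so $\langle\nabla F(\hat\alpha),u\rangle\le0$. By the first form of (5), together with (6) and $\mu_S=0$,

$$V\le-\langle\lambda\mathbf 1+w,u\rangle\le\tfrac54\lambda m .$$

Since $1+s_c\le1+k_4m$, applying (8) to $u$ gives

$$
\tfrac{15}{16}\kappa m^2\le\frac1n\sum_cs_c^2\le(1+k_4m)V\le\tfrac54\lambda m(1+k_4m).
$$

As $k_4\lambda/\kappa\le1/20$, it follows that $m\le\frac{4\lambda}{3\kappa}+\frac m{15}$. Hence $m\le2\lambda/\kappa$. ∎

## D. Range of the regularization parameter

This appendix compares Theorem 2 with the statement in DGSS. It is not used in the proof.

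**Our range contains theirs.** Lemmas 4 and 6 of DGSS require, among other things,

$$
\lambda\le\frac{C_{\min}\alpha^*_{\min}}{6\sqrt d}
\qquad\text{and}\qquad
\lambda\le\frac{\varepsilon C_{\min}^2}{36(2-\varepsilon)K_0\,d},
$$

where $K_0=k_1+k_1k_4+k_1^2+k_1\sqrt{C_{\max}}\ge k_1k_4$.

By our Lemma 1, $X(\mathbf t;\alpha^*+u)=x/(1+\langle x,u\rangle)$. Differentiating at $u=0$ in the direction $(x_S,0)$ shows that Condition 3 forces $k_1\ge\|x_S\|_2^2$. Averaging gives $k_1\ge\operatorname{tr}Q_{SS}\ge dC_{\min}$. The second requirement therefore implies $\lambda\le\varepsilon C_{\min}/(36k_4d^2)$, and the two together imply $\lambda\le\lambda_+$.

**Some upper bound is necessary.** Take three nodes with edges $1\to2$, $1\to i$ and $2\to i$, each with exponential delays of rate $1$. Let $T=1$, and let node $1$ always be the source. The nonzero values of $x$ are $(1,0)$ and $(\frac12,\frac12)$, and both have positive probability, so Condition 1 holds. Condition 2 is vacuous, and Conditions 3 and 4 are immediate.

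The loss is

$$\ell^n(\alpha)=b_1\alpha_1+b_2\alpha_2-q_1\log\alpha_1-q_2\log(\alpha_1+\alpha_2),$$

where $b_1,b_2\in[0,1]$, and $q_1$ and $q_2$ are the fractions of cascades with $t_i<t_2$ and with $t_2<t_i\le T$, respectively. At a solution of (3) with both coordinates positive, stationarity gives

$$\frac{q_1}{\alpha_1}=b_1-b_2\le1,\qquad \lambda\le\frac{q_2}{\alpha_1+\alpha_2}\le\frac1{\alpha_1},$$

and hence $\lambda q_1\le1$. But $q_1\to(1-e^{-2})/2>\frac13$ almost surely. The choice $\lambda=3$ thus satisfies $\lambda\ge\lambda_-$ for all large $n$, yet it misses a true edge with probability tending to one.
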